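# A short convergence proof for the mini-batch stochastic subgradient projection method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorems of Singh, Necoara and Kungurtsev for composite convex problems with many functional constraints. One recursion and one exact penalty inequality cover both the convex and the strongly convex case. The original theorems are stated for every Hölder exponent $q\ge1$ of the constraints, and in that generality they are false. We prove each of their estimates for exactly those exponents for which it is true. For the remaining exponents we give counterexamples and corrected estimates. In the strongly convex case the corrected rates are sharp.

## 1. Introduction

The subject of this paper is the problem

$$
F^*=\min_{x\in\mathcal Y}\ F(x):=\frac1N\sum_{i=1}^N\big(f_i(x)+g_i(x)\big)\quad\text{subject to}\quad h_j(x)\le0,\quad j=1:m. \tag{1}
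$$

All functions are proper, convex and lower semicontinuous, and $\mathcal Y\subseteq\mathbb R^n$ is closed and convex. When $N$ and $m$ are large, an iteration can afford to use only a few of these functions. The Mini-batch SSP algorithm of Singh, Necoara and Kungurtsev [1] therefore alternates a sampled proximal subgradient step with a sampled feasibility step, in the tradition of Polyak [7] and Nedić [6]. The main results of [1] are Theorem 4.4, for convex $F$, and Theorem 4.6, for strongly convex $F$. We refer throughout to the corrected arXiv version.

The closest earlier analyses are [1–5]. The proof in [1] passes through four recurrence lemmas, three of which are justified by reference to [2]. Its strongly convex recurrence has two stepsize phases and distinguishes cases by the sign of a contraction factor. The papers [2–5] treat only $q=1$, and [3–5] only deterministic objectives. The main difficulty is that the iterates are infeasible, so $F(x_t)-F^*$ may be negative. The growth assumption in the arXiv version of [3] rules this out, while [5] controls it by taking many feasibility steps per iteration. The proof of the feasibility estimate in [1, Theorem 4.4] discards this term as if it were nonnegative.

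Most of our tools are known. The two one-step estimates in Lemma 4.1 are essentially Lemmas 5 and 6 of [2], the second going back to [7]. We derive the first from a model function, as in [11]. Exact penalization by the distance is classical [8, Proposition 2.4.3], and exact penalties underlie the related algorithms in [9, 12]. Deducing feasibility from a penalized gap appears in [10]. Quadratic multipliers, and the absorption of a term linear in the distance, appear in [3].

**Contributions.**

*A shorter proof.* We fix a solution $x^*$ and follow the single quantity $\mathbb E[\|x_t-x^*\|^2+C\operatorname{dist}^{2q}(x_t,\mathcal X)]$, where $\mathcal X$ is the feasible set. The sign difficulty is settled once, by the intermediate value theorem, and both theorems then follow by summation. The argument needs no moving projections onto the optimal set, no auxiliary average of projected iterates, and no contraction estimate for the distance to $\mathcal X$. It also avoids the sign cases and the analysis of the constant stepsize phase. No result of [1–5] is assumed.

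*The range of validity.* The theorems of [1] cannot be proved in full as stated. The table gives the status of each assertion.

| Assertion in [1] | Proved as stated | Remaining exponents |
|---|---|---|
| Theorem 4.4, optimality | all $q\ge1$ | none |
| Theorem 4.4, feasibility | $q\ge2$ | False for each $q\in[1,2)$. We prove it when the mean stepsize is small, which recovers all convex rates of [1]. |
| Theorem 4.6, both rates | $q=1$ | Both are false for each $q>1$. We prove sharp replacements. |

The constants are those of [1] whenever constraints are sampled by indicator vectors, as in all its examples. For other weights one constant must be corrected (Section 3.2).

**Content.** Sections 2 and 3 set up the problem and the sampling. Section 4 proves the convergence theorems, and Section 5 contains the counterexamples.

## 2. Notations and assumptions

As the assumptions below presuppose, $f_i,g_i,h_j$ are finite and subdifferentiable on $\mathcal Y$. Let $\nabla f_i(x)$ and $\nabla g_i(x)$ be the subgradients used by the algorithm, and put $\nabla F_i=\nabla f_i+\nabla g_i$ and $\nabla F=\frac1N\sum_i\nabla F_i$. The feasible set of (1) is $\mathcal X$ and its optimal set is $\mathcal X^*\ne\emptyset$. We write $d(x)=\operatorname{dist}(x,\mathcal X)$, $(a)_+=\max(a,0)$, and $\Pi$ for the Euclidean projection. The assumptions are those of [1], and each is required for all $x,y\in\mathcal Y$.

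**Assumption 2.1.** For some $B,L\ge0$, we have $\frac1N\sum_i\|\nabla F_i(x)\|^2\le B^2+L(F(x)-F^*)$.

**Assumption 2.2.** For some $\mu\ge0$, we have $F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle+\frac\mu2\|y-x\|^2$.

**Assumption 2.3.** For some $B_j>0$, every subgradient of $h_j$ at $x$ has norm at most $B_j$.

**Assumption 2.4.** For some $\bar c>0$ and $q\ge1$, we have $d(x)^{2q}\le\bar c\,(\max_jh_j(x))_+^2$.

Assumption 2.2 always holds with $\mu=0$. We set

$$\nu=\frac1{2q-1}\in(0,1].$$

We use the standard *quadratic growth* property: a $\mu$-strongly convex function on a convex set exceeds its minimum by at least $\mu/2$ times the squared distance to the minimizer. The next lemma bounds how far $F$ can fall below $F^*$.

**Lemma 2.5.** *Under Assumptions 2.1 and 2.2, for all $x\in\mathcal Y$, $x^*\in\mathcal X^*$ and $\lambda>0$,*

$$
F(x)-F^*-\frac\mu2\|x-x^*\|^2\ \ge\ -B\,d(x)\ \ge\ -\lambda\,d(x)^{2q}-B(B/\lambda)^\nu. \tag{2}
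$$

*Proof.* Suppose $F(x)<F^*$. On the segment from $x$ to $\Pi_{\mathcal X}(x)$ the function $F$ is finite, convex and lower semicontinuous, hence continuous. So $F(y)=F^*$ at some point $y$ of this segment. Assumption 2.1 gives $\|\nabla F(y)\|\le B$, and therefore

$$F(x)\ge F^*-B\|x-y\|\ge F^*-B\,d(x).$$

The resulting bound is trivial if $F(x)\ge F^*$. Thus $x^*$ minimizes the $\mu$-strongly convex function $F+Bd$ over $\mathcal Y$, and quadratic growth gives the first inequality. For the second, either $d(x)\le(B/\lambda)^\nu$ or $B\le\lambda\,d(x)^{2q-1}$. ∎

## 3. Stochastic reformulation

Following [1], which builds on [14], mini-batches are encoded by nonnegative random vectors $\zeta\in\mathbb R^N$ and $\xi\in\mathbb R^m$ on finite probability spaces. They satisfy $\mathbb E[\zeta^i]=1$, $\mathbb E[\xi^j]>0$ and $\xi^j\le\bar\xi$. Put

$$
f(x,\zeta)=\frac1N\sum_i\zeta^if_i(x),\qquad g(x,\zeta)=\frac1N\sum_i\zeta^ig_i(x),\qquad h(x,\xi)=\max_j\xi^jh_j(x),
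$$

and $F(x,\zeta)=f(x,\zeta)+g(x,\zeta)$. The subgradients $\nabla f(x,\zeta)$, $\nabla g(x,\zeta)$ and $\nabla F(x,\zeta)$ are the corresponding weighted sums. Then $\mathbb E[F(x,\zeta)]=F(x)$, and $h(\cdot,\xi)\le0$ on $\mathcal X$.

### 3.1. Properties of the stochastic problem

Define

$$
\mathcal B^2=\frac{\mathbb E\|\zeta\|^2}{N}B^2,\qquad \mathcal L=\frac{\mathbb E\|\zeta\|^2}{N}L,\qquad \mathcal B_h=\bar\xi\max_jB_j,\qquad c=\frac{\bar c}{\min_j\mathbb E[(\xi^j)^2]}.
$$

Note that $B\le\mathcal B$, because $\mathbb E[(\zeta^i)^2]\ge1$.

**Lemma 3.1.** *Under Assumptions 2.1, 2.3 and 2.4, for $x\in\mathcal Y$ and any subgradient $\nabla h(x,\xi)$,*

$$
\mathbb E\|\nabla F(x,\zeta)\|^2\le\mathcal B^2+\mathcal L(F(x)-F^*),\qquad\|\nabla h(x,\xi)\|\le\mathcal B_h,\qquad d(x)^{2q}\le c\,\mathbb E[(h(x,\xi))_+^2]. \tag{3}
$$

*Proof.* The first bound follows from the Cauchy–Schwarz inequality $\|\sum_i\zeta^i\nabla F_i(x)\|^2\le\|\zeta\|^2\sum_i\|\nabla F_i(x)\|^2$. The second holds because a subgradient of a maximum is a convex combination of subgradients of its terms [13, Lemma 3.1.13]. For the third, use $(h(x,\xi))_+\ge\xi^j(h_j(x))_+$ with $j$ maximizing $h_j(x)$. ∎

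### 3.2. Choices for the random vectors

In the examples of [1], $\xi$ is the indicator vector of a random set of constraints. For nice sampling, or uniform partition sampling, with batch sizes $\tau_1$ and $\tau_2$, we have $\|\zeta\|^2=N^2/\tau_1$ and $\mathbb E[(\xi^j)^2]=\tau_2/m$. Hence

$$
\mathcal B^2=\frac N{\tau_1}B^2,\qquad\mathcal L=\frac N{\tau_1}L,\qquad\mathcal B_h=\max_jB_j,\qquad c=\frac{m}{\tau_2}\bar c. \tag{4}
$$

The formula for $c$ in [1] has $\mathbb E[\xi^j]$ in place of $\mathbb E[(\xi^j)^2]$. The two agree for indicator vectors, but the first moment cannot be right in general. Indeed, replacing $\xi$ by $\delta\xi$ leaves the algorithm unchanged, yet sends the feasibility bounds of [1] to zero as $\delta\to0$. Everything below holds for any $c>0$ satisfying (3).

## 4. Mini-batch stochastic subgradient projection algorithm

> **Algorithm 1 (Mini-batch SSP [1]).** Take $x_0\in\mathcal Y$, deterministic stepsizes $\alpha_t>0$, and $\beta\in(0,2)$. For $t\ge0$, draw fresh independent copies $\zeta_t,\xi_t$ of $\zeta,\xi$ and set
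>
> $$u_t=\operatorname{prox}_{\alpha_tg(\cdot,\zeta_t)}\big(x_t-\alpha_t\nabla f(x_t,\zeta_t)\big),\qquad v_t=\Pi_{\mathcal Y}(u_t),$$
>
> $$z_t=v_t-\beta\frac{(h(v_t,\xi_t))_+}{\|\nabla h(v_t,\xi_t)\|^2}\nabla h(v_t,\xi_t),\qquad x_{t+1}=\Pi_{\mathcal Y}(z_t),$$
>
> with $z_t=v_t$ when $h(v_t,\xi_t)\le0$.

Fix $x^*\in\mathcal X^*$ and put

$$
C=\frac{\beta(2-\beta)}{c\,\mathcal B_h^2},\qquad w_t=\alpha_t(2-\alpha_t\mathcal L),\qquad V_t=\mathbb E\big[\|x_t-x^*\|^2+C\,d(x_t)^{2q}\big].
$$

The constant $C$ is called $C_{\beta,c,\mathcal B_h}$ in [1]. The following recursion is all that we need to know about the algorithm.

**Lemma 4.1.** *Under Assumptions 2.1, 2.3 and 2.4, for all $t\ge0$,*

$$
V_{t+1}\ \le\ \mathbb E\|v_t-x^*\|^2\ \le\ \mathbb E\big[\|x_t-x^*\|^2-w_t(F(x_t)-F^*)\big]+\alpha_t^2\mathcal B^2. \tag{5}
$$

*Proof.* We omit the index $t$ and write $x^+=x_{t+1}$. Projecting onto $\mathcal Y$ does not increase the distance to any point of $\mathcal X$.

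Let $H=(h(v,\xi))_+$ and $y\in\mathcal X$. If $H>0$, convexity gives $\langle\nabla h(v,\xi),v-y\rangle\ge H$, so this subgradient is nonzero. Expanding $\|z-y\|^2$ then yields

$$
\|x^+-y\|^2\le\|v-y\|^2-\beta(2-\beta)H^2/\mathcal B_h^2,
$$

which also holds if $H=0$. The choice $y=\Pi_{\mathcal X}(v)$ gives $d(x^+)\le d(v)$. The choice $y=x^*$ and (3) give $\mathbb E_\xi\|x^+-x^*\|^2+C\,d(v)^{2q}\le\|v-x^*\|^2$. Together these prove the first inequality.

For the second, put $G=\nabla F(x,\zeta)$ and $M(y)=f(x,\zeta)+\langle\nabla f(x,\zeta),y-x\rangle+g(y,\zeta)$. By convexity,

$$F(x,\zeta)+\langle G,y-x\rangle\le M(y)\le F(y,\zeta).$$

The point $u$ minimizes $2\alpha M+\|\cdot-x\|^2$, so quadratic growth gives

$$
\begin{aligned}
\|u-x^*\|^2&\le\|x-x^*\|^2+2\alpha\big(M(x^*)-M(u)\big)-\|u-x\|^2\\
&\le\|x-x^*\|^2-2\alpha\big(F(x,\zeta)-F(x^*,\zeta)\big)+\alpha^2\|G\|^2,
\end{aligned}
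$$

where the last step uses $\|u-x+\alpha G\|^2\ge0$. Now average over $\zeta$ and apply (3). ∎

### 4.1. Convergence analysis: convex objective function

Define

$$
S_k=\sum_{t=1}^kw_t,\qquad\hat x_k=\frac1{S_k}\sum_{t=1}^kw_tx_t,\qquad\omega_k=\frac1{S_k}\sum_{t=1}^kw_t^2,\qquad\varepsilon_k=\frac{R^2+\mathcal B^2\sum_{t=1}^k\alpha_t^2}{S_k},
$$

where $R=\operatorname{dist}(v_0,\mathcal X^*)$. The number $\omega_k$ is a weighted mean stepsize.

The bounds of [1] treat $v_0$ as given. Accordingly, in this subsection we condition on $\zeta_0$ and take $x^*=\Pi_{\mathcal X^*}(v_0)$. The proof of Lemma 4.1 then gives $V_1\le R^2$, and gives (5) for $t\ge1$. Unconditional bounds follow by averaging over $\zeta_0$.

**Theorem 4.2.** *Let Assumptions 2.1, 2.3 and 2.4 hold, and let $0<w_t\le1$ for all $t\ge1$. Then, for every $k\ge1$,*

$$
\mathbb E[F(\hat x_k)-F^*]\le\varepsilon_k, \tag{6}
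$$

$$
\mathbb E[d(\hat x_k)^{2q}]\le\frac{2\omega_k}{C}\Big(\varepsilon_k+B\Big(\frac{2\omega_kB}{C}\Big)^{\nu}\Big). \tag{7}
$$

*Moreover, the estimate*

$$
\mathbb E[d(\hat x_k)^2]\le\Big(\frac1{CS_k}\Big)^{1/q}\Big[R^{2/q}+\mathcal B^{2/q}\sum_{t=1}^k\alpha_t^{2/q}\Big] \tag{8}
$$

*holds in each of the following cases:*

*(a) $q\ge2$ or $B=0$;*

*(b) $B>0$ and $\kappa_k:=2\omega_k+\frac8B(2\omega_kB/C)^\nu\le1$.*

Estimates (6) and (8) are the two assertions of [1, Theorem 4.4]. Our stepsize condition is weaker than the one used there, and monotonicity is not required.

*Proof.* Let $U_t=\mathbb E\|x_t-x^*\|^2+C\sum_{s=1}^t\mathbb E[d(x_s)^{2q}]$. Then (5) gives

$$
U_1\le R^2,\qquad U_{t+1}\le U_t-w_t\,\mathbb E[F(x_t)-F^*]+\alpha_t^2\mathcal B^2. \tag{9}
$$

By convexity of $d^q$ and the Cauchy–Schwarz inequality,

$$
\mathbb E[d(\hat x_k)^{2q}]\le\mathbb E\Big[\Big(\sum_{t=1}^k\frac{w_t}{S_k}d(x_t)^q\Big)^2\Big]\le\frac{\omega_k}{CS_k}U_{k+1}. \tag{10}
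$$

Sum (9) over $t=1:k$, divide by $S_k$, and use (10) and the convexity of $F$:

$$
\mathbb E\Big[F(\hat x_k)-F^*+\frac C{\omega_k}d(\hat x_k)^{2q}\Big]\le\varepsilon_k.
$$

This contains (6). Applying (2) at $\hat x_k$, with $\mu=0$ and $\lambda=C/(2\omega_k)$, gives (7).

For (8) we use $\mathbb E[d^2]\le(\mathbb E[d^{2q}])^{1/q}$ and the subadditivity of $a\mapsto a^p$ for $0<p\le1$.

(a) By (2), $F^*-F(x_t)\le\mathcal B\|x_t-x^*\|$. Since $w_t\le2\alpha_t$, (9) gives $U_{t+1}\le(\sqrt{U_t}+\alpha_t\mathcal B)^2$. Hence (10) and $\omega_k\le1$ yield

$$\mathbb E[d(\hat x_k)^{2q}]\le\frac1{CS_k}\Big(R+\mathcal B\sum_{t=1}^k\alpha_t\Big)^2.$$

This implies (8) if $2/q\le1$ or $\mathcal B=0$.

(b) Since $w_t\le2\alpha_t$, we have $\omega_kB^2\le4\varepsilon_k$. So (7) gives $\mathbb E[d(\hat x_k)^{2q}]\le\kappa_k\varepsilon_k/C\le\varepsilon_k/C$, which implies (8). ∎

For $\alpha_t=\alpha_0/(t+1)^\gamma$ with $\gamma\in[1/2,1)$, we have $\omega_k\to0$ and $\varepsilon_k=\mathcal O(k^{\gamma-1})$, with an extra factor $\ln k$ when $\gamma=1/2$. The proof therefore gives

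$$\mathbb E[d(\hat x_k)^2]\le(\varepsilon_k/C)^{1/q}$$

for every $q\ge1$ and all large $k$. If $B=0$, this holds for all $k$ and all admissible stepsizes. Together with (6) and (4), it recovers the convex rates of [1, Section 4.1], including their dependence on the batch sizes.

### 4.2. Convergence analysis: strongly convex objective function

Now let $\mu>0$, with unconditional expectations. The stepsizes and averages are those of [1]:

$$
\alpha_t=\min\Big(\frac1{\mathcal L},\frac8{\mu(t+1)}\Big),\qquad k_0=\Big\lfloor\frac{8\mathcal L}\mu-1\Big\rfloor,
$$

$$
S_k=\sum_{t=k_0+1}^k(t+1)^2,\qquad\hat x_k=\frac1{S_k}\sum_{t=k_0+1}^k(t+1)^2x_t,
$$

with $1/0=\infty$. Put

$$
\eta_t=\frac{\mathcal B^2}{\mu^2(t+1)}+\frac B\mu\Big(\frac B{\mu C(t+1)}\Big)^\nu.
$$

**Theorem 4.3.** *Let Assumptions 2.1–2.4 hold with $\mu>0$. Then, for every $k>k_0$,*

$$
\mathbb E\big[4\|\hat x_k-x^*\|^2+C(k+1)\,d(\hat x_k)^{2q}\big]\le2^{16}\eta_k+\frac{6(k_0+2)^2V_{k_0+1}}{(k-k_0)(k+1)}. \tag{11}
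$$

*Proof.* Let $t>k_0$ and $s=t+1$. Then $\alpha_t=8/(\mu s)$ and $\alpha_t\le w_t\le2\alpha_t$. Insert (2), with $\lambda=C/(8w_t)$, into (5). Since $\alpha_t^2\mathcal B^2+w_tB(8w_tB/C)^\nu\le2^{11}\eta_t/s$, we obtain

$$
V_{t+1}\le\mathbb E\Big[\Big(1-\frac4s\Big)\|x_t-x^*\|^2+\frac C8d(x_t)^{2q}\Big]+\frac{2^{11}\eta_t}s.
$$

Multiply by $(s+1)^2$. For all $s\ge1$ we have $(s+1)^2(1-4/s)\le s^2-2s$ and $(s+1)^2\le4s^2$, so

$$
\mathbb E\Big[2s\|x_t-x^*\|^2+\frac C2s^2d(x_t)^{2q}\Big]\le s^2V_t-(s+1)^2V_{t+1}+2^{13}s\,\eta_t.
$$

Sum over $t=k_0+1:k$. On the left use $s\ge s^2/(k+1)$ and convexity. On the right use that $(t+1)\eta_t$ is nondecreasing. This gives

$$
\frac{S_k}{2(k+1)}\,\mathbb E\big[4\|\hat x_k-x^*\|^2+C(k+1)d(\hat x_k)^{2q}\big]\le(k_0+2)^2V_{k_0+1}+2^{13}(k-k_0)(k+1)\eta_k.
$$

Finally, $S_k\ge\int_{k_0+1}^{k+1}s^2\,ds\ge(k-k_0)(k+1)^2/3$. ∎

The last term of (11) is the initial error, of order $k^{-2}$. Theorem 4.6 of [1] keeps only dominant terms and omits its counterpart, and we do the same in the next display.

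Let $q=1$. As in [1], we take $c\,\mathcal B_h^2\ge1$, so that $C\le1$. This is automatic unless $\mathcal X=\mathcal Y$, by (3) and $(h(x,\xi))_+\le\mathcal B_hd(x)$. Then

$$\eta_k=\frac{\mathcal B^2+B^2/C}{\mu^2(k+1)}\le\frac{2\mathcal B^2}{\mu^2C(k+1)},$$

and (11) gives exactly the rates of [1, Theorem 4.6]:

$$
\mathbb E\|\hat x_k-x^*\|^2\le\mathcal O\Big(\frac{\mathcal B^2}{\mu^2C(k+1)}\Big),\qquad\mathbb E[d(\hat x_k)^2]\le\mathcal O\Big(\frac{\mathcal B^2}{\mu^2C^2(k+1)^2}\Big).
$$

For the samplings in (4), the ratios $N/\tau_1$ and $m/\tau_2$ enter $\eta_k$ additively, whereas the bound in [1] contains their product.

For $q>1$, the identity $1+\nu=2q\nu$ and (11) give

$$
\mathbb E\|\hat x_k-x^*\|^2=\mathcal O\big(k^{-1/(2q-1)}\big),\qquad\mathbb E[d(\hat x_k)^2]=\mathcal O\big(k^{-2/(2q-1)}\big). \tag{12}
$$

These are slower than the rates $k^{-1}$ and $k^{-2/q}$ stated in [1]. Example 2 shows that they cannot be improved.

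## 5. Counterexamples

This section is not used in the proofs above. It shows that the restrictions on $q$ are necessary. Both examples are deterministic, with $N=m=1$, $\zeta=\xi=1$ and $g_1=0$.

**Example 1** [Estimate (8) fails for each $1\le q<2$]. Let $0<\beta<1$ and

$$\mathcal Y=[0,1],\qquad F(x)=-4\beta x,\qquad h_1(x)=x.$$

Then $\mathcal X=\{0\}$, and Assumptions 2.1, 2.3 and 2.4 hold with $B=4\beta$, $L=0$ and $B_1=\bar c=1$. Take $\alpha_t=1/4$, which [1] allows, and $x_0=1-\beta$. Then $v_t=1$ and $x_t=1-\beta$ for all $t$. Also $R=1$, $S_k=k/2$ and $C\ge\beta$. Hence (8) would imply

$$
(1-\beta)^2\le\Big(\frac2{\beta k}\Big)^{1/q}\big(1+k\beta^{2/q}\big).
$$

Choose $\beta=k^{-q/2}$. As $k\to\infty$, the left side tends to $1$, while the right side equals $2(2k^{q/2-1})^{1/q}$ and tends to $0$. For instance, $q=1$ and $k=100$ would give $0.81\le0.4$.

**Example 2** [Both rates in (12) are attained for each $q>1$]. Write $x=(a,b,e)$ and let

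$$\mathcal Y=[0,1]^3,\qquad F(x)=\tfrac12\|x-(1,0,0)\|^2,\qquad h_1(x)=\phi(a,b)+e,$$

where, for $a,b\ge0$,

$$
\phi(a,b)=a^q+a\rho^{2q-2},\qquad\rho=\frac a{\sqrt a+b}\in[0,\sqrt a],
$$

with $\rho=0$ at the origin.

*The assumptions hold.* The function $(a,r)\mapsto a^{2q-1}/r^{2q-2}$ is the perspective of $a^{2q-1}$, so it is convex, and it is nonincreasing in $r$. Since $\sqrt a+b$ is concave, the continuous function $\phi$ is convex. For $a,b>0$,

$$
\partial_a\phi=qa^{q-1}+\rho^{2q-2}\Big(2q-1-\frac{(q-1)\rho}{\sqrt a}\Big),
$$

and we have

$$
a^q\le\phi\le2a^q,\qquad0\le\partial_a\phi\le3qa^{q-1},\qquad\partial_b\phi=-(2q-2)\rho^{2q-1}. \tag{13}
$$

Thus $\phi$ is Lipschitz on $[0,2]^2$, with some constant $K$. Outside this square, define it instead by the convex $K$-Lipschitz extension $\inf_{y\in[0,2]^2}\{\phi(y)+K\|\cdot-y\|\}$. Assumption 2.3 then holds with some $B_1\ge1$.

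The feasible set is $\{0\}\times[0,1]\times\{0\}$, and $x^*=0$. On $\mathcal Y$ we have $h_1\ge\max(a,e)^q$, so Assumption 2.4 holds with $\bar c=2^q$. Since $\|\nabla F\|^2=1+2(F-F^*)$, we may take $B=1$, $L=2$ and $\mu=1$.

*One iteration.* Use the stepsizes of Section 4.2, with $\beta=1/(12q^2)$ and $x_0=(1,1,0)$. The projection keeps the third coordinate at zero. So $x_t=(a_t,b_t,0)$ and $v_t=(a,b,0)$, where

$$a=(1-\alpha_t)a_t+\alpha_t,\qquad b=(1-\alpha_t)b_t.$$

Put

$$T(a)=a-\frac{a^{2q-1}}{2q},\qquad\sigma=\frac{\beta(2q-2)4^{1-2q}}{B_1^2}\in(0,1).$$

On $[0,1]$ the map $T$ is increasing and $a/2\le T(a)\le a$. For $a,b>0$, the bounds (13) and $1\le\|\nabla h_1\|\le B_1$ show the following about $z_t$:

- Its first coordinate is at least $T(a)$.
- Its second coordinate is at least $b$. If $b\le\sqrt a$, then $\rho\ge\sqrt a/2$, and this coordinate is at least $b+\sigma(2a)^{2q-1}\sqrt a$.

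*The lower bounds.* The sequence $\ell_t=\frac12\alpha_t^\nu\le\frac12$ is nonincreasing and satisfies $(2\ell_t)^{2q-1}=\alpha_t$. We claim that

$$
a_t\ge T(\ell_t),\qquad b_t\ge\sigma\sqrt{\ell_t}\qquad\text{for all }t\ge0. \tag{14}
$$

This holds at $t=0$. Suppose it holds at $t$. Since $\ell_t-\alpha_t/2\le T(\ell_t)\le1/2$,

$$a\ge T(\ell_t)+\alpha_t\big(1-T(\ell_t)\big)\ge\ell_t,$$

and so $a_{t+1}\ge T(\ell_t)\ge T(\ell_{t+1})$. If $b>\sqrt a$, the second coordinate of $z_t$ exceeds $\sqrt{\ell_t}$. Otherwise it is at least

$$(1-\alpha_t)\sigma\sqrt{\ell_t}+\sigma\alpha_t\sqrt{\ell_t}=\sigma\sqrt{\ell_t}.$$

Projection onto $\mathcal Y$ preserves these lower bounds, which proves (14).

Averaging (14) gives, for $k>k_0=15$,

$$
\|\hat x_k-x^*\|^2\ge\sigma^2\ell_k,\qquad d(\hat x_k)^2\ge\frac{\ell_k^2}4,\qquad\text{where }\ \ell_k=\frac12\Big(\frac8{k+1}\Big)^{1/(2q-1)}.
$$

Both exponents in (12) are therefore sharp, and both assertions of [1, Theorem 4.6] fail for every $q>1$.

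## 6. Conclusions

The convergence theory of Mini-batch SSP follows from the recursion (5) and the penalty inequality (2). They yield each estimate in the two theorems of [1] for every exponent at which it is valid. They also supply the necessary corrections: a small mean stepsize in the convex feasibility estimate when $q<2$, and the sharp rates (12) in the strongly convex case when $q>1$.
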